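\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\hth}{\hat\theta}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{A Direct Proof of Convergence for the Stochastic Approximation EM Algorithm with Mini-batch Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the almost-sure convergence of the mini-batch MCMC-SAEM algorithm of Kuhn, Matias and Rebafka. The maximization step never decreases the complete likelihood of the current latent variable. With this observation, stability and convergence follow from a single supermartingale inequality, without geometric ergodicity and without solving the Poisson equation. One of the original assumptions is not needed. The original statement does require a qualification: in certain degenerate models the truncation sets must avoid an exceptional set, which is always possible. A counterexample shows that the statement is false without this qualification.
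\end{abstract}

\section{Introduction}

The stochastic approximation EM (SAEM) algorithm \citep{DLM} and its Markov chain Monte Carlo version MCMC-SAEM \citep{KL} fit latent variable models in which the E-step cannot be computed. \citet{KMR} introduced a mini-batch version, where each iteration refreshes a random subset of the latent components. Their main theorem states that, with truncation on random boundaries, the estimates approach the critical points of the likelihood almost surely.

Their proof checks the conditions of the general theory of \citet{AMP}, by adapting the geometric ergodicity results of \citet{FMRR} and a strategy of \citet{AKT}. This route needs a minorization condition, a drift function common to all parameter values, and regularity in the parameter of both the kernel and the solution of the Poisson equation. Deterministic theorems on stability and convergence are then applied. Other treatments of Markovian stochastic approximation, such as \citet{FMSV} and \citet{GKDG}, also go through the Poisson equation. Arguments based on invariant or occupation measures \citep{KS,KB} avoid it, but leave the stability of the iterates and the tightness of the chain to be established separately.

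This note gives a direct proof. A negative power of the complete likelihood satisfies a drift inequality for the simulation step, and the maximization step can only decrease it. Hence no common drift function is required. The Poisson equation is needed only up to a small error, and a smooth approximate solution exists simply because the invariant distribution is unique. Besides basic measure theory and functional analysis, we quote only the theorems of Sard and of Robbins and Siegmund.

Several ingredients are borrowed. The descent identity is from \citet{DLM}, and the drift computation at a fixed parameter is from \citet{FMRR}. Both are reproved here. The monotonicity of the maximization step is the exchange argument familiar from follow-the-leader methods \citep{KV}. The duality argument is classical for uniquely ergodic systems. Perturbed Lyapunov functions are developed in \citet{KY}, and adding a drift function multiplied by the step size is a device of \citet{ATV}.

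\citet{KMR} do not specify the truncation sets. We prove their conclusion, under their assumptions, whenever these sets lie in an explicit open set $\cO$. Such a choice always exists. It is no restriction if the set of natural parameters is open, or if all sublevel sets of the Lyapunov function are compact. For arbitrary truncation sets we prove that convergence can fail only through accumulation outside $\cO$. Section~\ref{sec:ex}, which plays no part in the proof, shows that this failure does occur.

\section{Latent variable model and truncated algorithm}

This section fixes the notation and recalls the algorithm.

\subsection{Model and notation}

The observations are fixed and omitted from the notation. For a latent variable $z\in\R^n$ and a parameter $\theta\in\Theta$, the complete likelihood is
\[
f(z;\theta)=e^{L(S(z);\theta)}c(z),\qquad L(s;\theta)=-\psi(\theta)+\ps{s}{\phi(\theta)},
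\]
where $S$ takes values in $\cS\subset\R^m$. The function $c$ is positive and continuous. This is implicit in \citet{KMR}, being the standing assumption of the results of \citet{FMRR} that they use. Set
\[
\ell(\theta)=\log\int f(z;\theta)\,dz,\qquad \pi(z;\theta)=e^{-\ell(\theta)}f(z;\theta),\qquad \bar s(\theta)=\int S(z)\pi(z;\theta)\,dz.
\]
With $\hth(s)$ a maximizer of $L(s;\cdot)$, write $f_s=f(\cdot;\hth(s))$, $\pi_s=\pi(\cdot;\hth(s))$ and
\[
\eta(s)=\phi(\hth(s)),\qquad w(s)=-\ell(\hth(s)),\qquad h(s)=\bar s(\hth(s))-s.
\]

\subsection{Description of the algorithm}

Fix a mini-batch proportion $0<\alpha\le1$ and positive nonincreasing step sizes $(\gamma_k)$.

\subsubsection{Simulation step}
The Metropolis kernel $\Pi_i$ proposes $z+xe_i$, where $x$ has a symmetric density $q_i$, and accepts with probability $\min\{1,f(z+xe_i;\theta)/f(z;\theta)\}$. At iteration $k$, each index is put in a set $\mathcal I_k$ independently with probability $\alpha$. Then $z_k$ is obtained from $z_{k-1}$ by $|\mathcal I_k|$ moves $\Pi_i$ at the parameter $\theta_{k-1}$, each index $i$ being drawn uniformly from $\mathcal I_k$. This is the kernel $\bar\Pi_\alpha$ of \citet{KMR}.

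\subsubsection{Stochastic approximation and maximization steps}
The remaining updates are
\begin{equation}\label{eq:rec}
s_k=(1-\gamma_k)s_{k-1}+\gamma_kS(z_k),\qquad \theta_k=\hth(s_k).
\end{equation}

\subsubsection{Truncation step}
The scheme of \citet{AMP} uses compact sets $\cK_0\subset\cK_1\subset\dots\subset\cS$ and $Z\subset\R^n$, and thresholds $\varepsilon_k>0$. It proceeds in runs. Run $q\ge0$ starts at a step-size index $j_q$ from a point of $\cK_0\times Z$. Both may depend on the past, and $j_{q+1}>j_q$. The run is truncated, and the next one begins, as soon as $s_k\notin\cK_q$ or $|s_k-s_{k-1}|>\varepsilon_k$.

\section{Convergence of the algorithm}

We first isolate what is needed about mini-batch sampling, and then state and prove the theorem.

\subsection{Structure of the simulation kernel}

Let $P_s$ be the kernel of the simulation step at $\hth(s)$, averaged over the choice of indices. It is a mixture of products of at most $n$ of the kernels $\Pi_i$, with weights that depend on neither $s$ nor $z$. For every $i$, the products whose first move is $\Pi_i$ have total weight
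\[
p_\alpha=\bigl(1-(1-\alpha)^n\bigr)/n>0.
\]
Nothing else about the selection of indices will be used. Each $\Pi_i$ is reversible for $\pi_s$, so $\pi_sP_s=\pi_s$. We write $Pg(s,z)=\int g(s,z')P_s(z,dz')$, and similarly for $\Pi_i$.

\subsection{Assumptions and convergence result}

The assumptions of \citet{KMR} are the following, with their labels.

\begin{description}
\item[(M1)] The sets $\Theta\subset\R^d$ and $\cS\subset\R^m$ are open. The function $S$ is continuous and integrable under every $\pi(\cdot;\theta)$, and $\conv S(\R^n)\subset\cS$.
\item[(M2)--(M5)] The functions $\psi,\phi$ are $C^2$. The functions $\bar s$, $\ell$ and $\hth:\cS\to\Theta$ are $C^1$. The integral $\int f(z;\theta)dz$ may be differentiated under the integral sign.
\item[(SAEM1)] $\gamma_k\le1$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.
\item[(SAEM2)] The functions $\ell$ and $\hth$ are $m$ times differentiable.
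\item[(H1)] For some $M_0<M_1\le\infty$, the set $\cL=\{\ps{\nabla w}{h}=0\}$ is contained in $\{w<M_0\}$, and $\cW=\{w\le M_1\}$ is compact.
\item[(H2)] Each $q_i$ is bounded below by a positive constant near $0$.
\item[(H3)] There are $0\le\delta\le\Delta\le\infty$ with $\xi=\min_i\int_\delta^\Delta q_i>0$ and the following property. Every sequence tending to infinity in $\R^n$ has a subsequence $(z^j)$ such that, for some $i$, all real $x\in[\delta,\Delta]$ and all $\theta$,
\[
\frac{\pi(z^j;\theta)}{\pi(z^j-\sign(z^j_i)xe_i;\theta)}\to0,\qquad
\frac{\pi(z^j+\sign(z^j_i)xe_i;\theta)}{\pi(z^j;\theta)}\to0.
\]
\item[(H4)] $|S|\le C\pi(\cdot;\theta_0)^{-\rho}$ for some $C$, $\theta_0$ and $\rho\in(0,1)$.
\end{description}

The case $M_1=\infty$ is read as compactness of all sublevel sets of $w$, and $M_1$ is then replaced by any finite number above $M_0$. From the requirements of \citet{AMP} on the truncation scheme we keep only these:
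\begin{equation}\label{eq:trunc}
\cK_0\subset\{w\le M_0\},\qquad \cW\subset\cK_q\text{ for large }q,\qquad \sum_k(\gamma_k/\varepsilon_k)^p<\infty\text{ for some }p\ge1.
\end{equation}
The second holds whenever the interiors of the $\cK_q$ cover $\cW$. Finally, define the open set
\[
\cO=\{s\in\cS:\ \eta(s)\text{ is an interior point of }\conv\phi(\Theta)\}.
\]

\begin{theorem}\label{thm}
Assume {\rm(M1)--(M5)}, {\rm(SAEM1)}, {\rm(SAEM2)} and {\rm(H1)--(H3)}. Let $0<\alpha\le1$ and let the truncation scheme satisfy \eqref{eq:trunc}.
\begin{enumerate}
\item[(i)] We have $\cW\subset\cO$, so the sets $\cK_q$ can always be chosen to exhaust $\cO$. If $M_1=\infty$ or if $\phi(\Theta)$ is open, then $\cO=\cS$.
\item[(ii)] Almost surely, the number of truncations is finite.
\item[(iii)] If the sets $\cK_q$ lie in $\cO$, then almost surely
\begin{equation}\label{eq:conv}
\lim_{k\to\infty}d\bigl(\theta_k,\{\theta:\nabla\ell(\theta)=0\}\bigr)=0.
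\end{equation}
For arbitrary $\cK_q$, \eqref{eq:conv} holds almost surely on the event that $(s_k)$ has no accumulation point outside $\cO$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are five steps. The first concerns the model alone. The next three lead to a supermartingale inequality, which the last step applies twice.

\paragraph{First step: the maximization map.}
Let $B=-\partial^2_\theta L(s;\hth(s))$, a positive semidefinite matrix. The identity $\partial_\theta L(s;\hth(s))=0$ gives $\nabla\ell(\hth(s))=(\partial\phi)^\top h(s)$, and its derivative in $s$ gives $(\partial\phi)^\top=B\,\partial\hth$. Thus, with $y=\partial\hth(s)h(s)$,
\[
\nabla\ell(\hth(s))=By,\qquad \ps{\nabla w(s)}{h(s)}=-\ps{By}{y}.
\]
So $\ps{\nabla w}{h}<0$ outside $\cL$, while $(\nabla\ell)\circ\hth$ and $\nabla w$ vanish on $\cL$. By Sard's theorem, the critical values of an $m$ times differentiable real function on an open subset of $\R^m$ form a Lebesgue null set \citep[for this version see][Corollary~1.3]{AFG}. Hence $w(\cL)$ is null.

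Now fix $s_*\in\cW$ and consider $\Gamma(s)=L(s;\hth(s))-L(s;\hth(s_*))\ge0$, whose gradient is $\eta(s)-\eta(s_*)$. A zero $s$ of $\Gamma$ is a minimum. Therefore $\eta(s)=\eta(s_*)$, hence $\psi(\hth(s))=\psi(\hth(s_*))$, and hence $w(s)=w(s_*)$. The zeros of $\Gamma$ thus form a compact subset of $\cW$. Enclose them in an open set $N$ with compact closure in $\cS$. For small $y\in\R^m$, the function $\Gamma(s)-\ps{y}{s-s_*}$ is positive on $\partial N$ and zero at $s_*$. It therefore has a minimum in $N$, at which $\eta(s)=\eta(s_*)+y$. So $s_*\in\cO$, and (i) follows.

\paragraph{Second step: a drift function.}
Until the end of the fourth step, fix a compact set $K\subset\cO$. By compactness there are a finite set $T\subset\Theta$ and $r>0$ such that $\conv\phi(T)$ contains the closed ball of radius $r$ around $\eta(s)$ for every $s\in K$. Then $r|S(z)|+\ps{S(z)}{\eta(s)}\le\max_{\theta\in T}\ps{S(z)}{\phi(\theta)}$, so that
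\begin{equation}\label{eq:dom}
e^{r|S(z)|}f_s(z)\le C\max_{\theta\in T}f(z;\theta),\qquad s\in K.
\end{equation}
Each $f(\cdot;\theta)$ is bounded. Otherwise its maximizers over the cubes $[-j,j]^n$ would tend to infinity, and the first limit in (H3) would give larger values in the same cubes. The same limit then shows that $f(\cdot;\theta)$ vanishes at infinity. For $0<a<1$ define, on $K\times\R^n$,
\[
V(s,z)=\bigl(C_0/f_s(z)\bigr)^a\ge1,\qquad C_0=\sup_{K\times\R^n}f_s(z).
\]
By \eqref{eq:dom}, $V$ tends to infinity with $|z|$, uniformly in $s$, and every power of $|S|$ is bounded by a multiple of $V$.

With $R(x)=f_s(z+xe_i)/f_s(z)$ we have
\[
\frac{\Pi_iV}{V}(s,z)=1+\int\omega(R(x))q_i(x)\,dx,\qquad \omega(R)=(R^{-a}-1)\min(1,R).
\]
Since $R^{1-a}\le a+(1-a)R$, we have $\omega\le a$, and so $\Pi_iV\le(1+a)V$ for all $i$. Also $\omega(R)\to-1$ as $R\to\infty$.

Take $s^j\in K$ and $|z^j|\to\infty$, and choose a subsequence and an index $i$ by (H3). The logarithm of $R(x)$ is affine in $\eta(s)\in\conv\phi(T)$, so $R(x)$ is at least the smallest of the corresponding ratios for $\theta\in T$. Hence $R(-\sign(z_i^j)x)\to\infty$ for $x\in[\delta,\Delta]$, and Fatou's lemma gives $\limsup\Pi_iV/V\le1+a-\xi$ along the subsequence. A product whose first move is $\Pi_i$ maps $V$ to at most $(1+a)^{n-1}\Pi_iV$, and any other product maps it to at most $(1+a)^nV$. Therefore
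\[
\limsup_{|z|\to\infty}\ \sup_{s\in K}\frac{PV}{V}(s,z)\le(1+a)^n-p_\alpha\xi.
\]
The same holds for $V^2$ with $2a$ in place of $a$. Fix $a<1/2$ with $(1+2a)^n-p_\alpha\xi<1$. As $V$ is bounded on compact sets, there are $\lambda<1$ and $b$ such that
\begin{equation}\label{eq:drift}
PV\le\lambda V+b,\qquad PV^2\le\lambda V^2+b.
\end{equation}

We come to the key observation. Let $s\in K$ and $s'=(1-\gamma)s+\gamma S(z')\in K$, with $0<\gamma\le1$. The affine function $L(\cdot;\hth(s'))-L(\cdot;\hth(s))$ is nonpositive at $s$ and nonnegative at $s'$. It is therefore nonnegative at $S(z')$, which means that
\begin{equation}\label{eq:mono}
V(s',z')\le V(s,z').
\end{equation}

Consider the algorithm without truncation, started at an index $j$ from a point of $K\times Z$. Let $(\cF_k)$ be its filtration, $\tau$ the first $k$ with $s_k\notin K$, and $V_k=V(s_k,z_k)\one_{k<\tau}$. By \eqref{eq:drift} and \eqref{eq:mono}, $\E V_{k+1}^2\le\lambda\E V_k^2+b$. Hence
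\begin{equation}\label{eq:mom}
\sup_{k\ge j}\E V_k^2\le C.
\end{equation}
Here and below, constants depend neither on $j$ nor on the starting point in $K\times Z$.

\paragraph{Third step: an approximate Poisson equation.}
We first check that every finite signed measure invariant under $P_s$ is a multiple of $\pi_s$. For every integer $l$, the mixture $P_s^{nl}$ gives positive weight to a product in which each index occurs at least $l$ times. Acceptance probabilities are positive. By (H2), $P_s^{nl}(z,\cdot)$ thus has a component with positive density on a cube centered at $z$, with side proportional to $l$. So a nonzero invariant positive measure charges every set of positive Lebesgue measure, and two such measures cannot be mutually singular. If a signed measure $\mu$ is invariant, so are $\mu^+$ and $\mu^-$, because $\mu^\pm P_s\ge\mu^\pm$ and the masses agree. One of them must vanish. Applying this to $\mu-\mu(\R^n)\pi_s$ proves the assertion.

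Let $\mathcal E$ be the Banach space of continuous functions $F$ on $K\times\R^n$ such that $F/V$ vanishes at infinity, with norm $\sup|F|/V$. It contains the bounded continuous functions and the components of $S$. The restrictions of smooth compactly supported functions form a dense subspace $\mathcal D$. The operator $P$ preserves bounded continuous functions, by dominated convergence, and it is bounded for this norm. Hence $P\mathcal E\subset\mathcal E$.

We claim that if $F\in\mathcal E$ and $\int F(s,z)\pi_s(z)dz=0$ for all $s\in K$, then for every $\epsilon>0$ there is $g\in\mathcal D$ with
\begin{equation}\label{eq:poisson}
|F-(g-Pg)|\le\epsilon V.
\end{equation}
By the Hahn--Banach and Riesz theorems, it suffices to prove $\mu(F)=0$ for each signed measure $\mu$ with $\int V\,d|\mu|<\infty$ that annihilates all functions $g-Pg$. Such a measure satisfies $\mu P=\mu$. Disintegrate it as $\nu(ds)\mu_s(dz)$, where $\nu$ is the first marginal of $|\mu|$. Since $P$ does not move $s$, we have $\mu_sP_s=\mu_s$ for $\nu$-almost every $s$. So $\mu_s$ is a multiple of $\pi_s$, and $\mu(F)=0$.

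\paragraph{Fourth step: a supermartingale.}
Let $v\in C^1(\R^m)$ be constant outside a compact set and satisfy
\begin{equation}\label{eq:barrier}
\ps{\nabla v}{h}<0\quad\text{on }K\cap\{v=0\}.
\end{equation}
By compactness there is $\kappa\in(0,1)$ such that $\ps{\nabla v}{h}\le-2\kappa$ on $K\cap\{|v|\le\kappa\}$. We prove two statements.
\begin{enumerate}
\item[(A)] If $v(s_j)\le-1$, then $\pr(\tau<\infty,\ v(s_\tau)\ge1)\le C\bigl(\gamma_{j+1}+\sum_{k>j}\gamma_k^2\bigr)$.
\item[(B)] Almost surely on $\{\tau=\infty\}$, the sequence $(s_k)$ has no accumulation point in $\{|v|<\kappa\}$.
\end{enumerate}

Let $\chi$ be smooth, equal to $0$ on $(-\infty,-\kappa]$ and to $1$ on $[\kappa,\infty)$, with $\chi'>0$ in between. Put $\Phi=\chi\circ v$ and $\beta=\chi'\circ v$. The function $\beta$ is nonnegative, bounded and Lipschitz. Since $\nabla v$ is bounded and uniformly continuous, for every $\epsilon>0$ and all $s,s'\in\R^m$,
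\begin{equation}\label{eq:taylor}
\Phi(s')\le\Phi(s)+\beta(s)\bigl(\ps{\nabla v(s)}{s'-s}+\epsilon|s'-s|\bigr)+C_\epsilon|s'-s|^2.
\end{equation}
On $\{k<\tau\}$ write $(s,z)=(s_k,z_k)$, $(s',z')=(s_{k+1},z_{k+1})$ and $\gamma=\gamma_{k+1}$. Then $|s'-s|\le C\gamma V(s,z')$. With $F(s,z)=\ps{\nabla v(s)}{P_sS(z)-\bar s(\hth(s))}$, inequalities \eqref{eq:taylor} and \eqref{eq:drift} give
\begin{equation}\label{eq:one}
\E[\Phi(s')\mid\cF_k]\le\Phi(s)+\gamma\beta(s)\bigl(\ps{\nabla v(s)}{h(s)}+F(s,z)+C_1\epsilon V_k\bigr)+C_\epsilon\gamma^2V_k^2,
\end{equation}
where $C_1$ does not depend on $\epsilon$.

The function $F$ satisfies the conditions of the third step. Take $g$ as in \eqref{eq:poisson} and put
\[
u=g+\sup|g|+\epsilon'V,\qquad \epsilon'=(C_1+1)\epsilon/(1-\lambda),
\]
where $\epsilon$ is fixed so small that $\epsilon'b\le\kappa$. Then $0\le u\le CV$. Since $(1-\lambda)V\le V-PV+b$,
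\begin{equation}\label{eq:two}
F+C_1\epsilon V\le u-Pu+\kappa.
\end{equation}
If $s'\in K$, then $u(s',z')\le u(s,z')+C|s'-s|$, by \eqref{eq:mono} and because $g$ is Lipschitz. Consequently
\begin{equation}\label{eq:three}
\beta(s')u(s',z')\le\beta(s)u(s,z')+C\gamma V(s,z')^2.
\end{equation}

Define the nonnegative process
\[
Y_k=\Phi(s_{k\wedge\tau})+\gamma_{k+1}\beta(s_k)u(s_k,z_k)\one_{k<\tau}.
\]
Combine \eqref{eq:one}--\eqref{eq:three} with $\gamma_{k+2}\le\gamma_{k+1}$. The terms $u-Pu$ cancel, and $\beta\ps{\nabla v}{h}\le-2\kappa\beta$ on $K$. We obtain
\begin{equation}\label{eq:super}
\E[Y_{k+1}\mid\cF_k]\le Y_k-\kappa\gamma_{k+1}\beta(s_k)\one_{k<\tau}+C\gamma_{k+1}^2V_k^2.
\end{equation}

In case (A) we have $Y_j=0$, while $Y_k=1$ on $\{\tau\le k,\ v(s_\tau)\ge1\}$. Taking expectations in \eqref{eq:super} and using \eqref{eq:mom} proves (A).

For (B), recall the theorem of \citet{RS}. If nonnegative adapted sequences satisfy $\E[Y_{k+1}\mid\cF_k]\le Y_k-A_k+B_k$ and $\sum B_k<\infty$ almost surely, then almost surely $Y_k$ converges and $\sum A_k<\infty$. By \eqref{eq:mom}, $\sum\gamma_{k+1}^2V_k^2$ is almost surely finite, and in particular $\gamma_{k+1}V_k\to0$. So, on $\{\tau=\infty\}$, the sequence $\Phi(s_k)$ converges and $\sum\gamma_{k+1}\beta(s_k)<\infty$. If $v(s_k)$ had an accumulation point $t\in(-\kappa,\kappa)$, the convergence of $\chi(v(s_k))$ would force $v(s_k)\to t$. Then $\beta(s_k)\to\chi'(t)>0$, contradicting $\sum\gamma_k=\infty$.

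\paragraph{Fifth step: stability and convergence.}
Take $K=\cW$, as (i) allows. Choose $M\in(M_0,M_1)$ and a smooth function $\Lambda$ equal to $-1$ on $(-\infty,M_0]$ and to $1$ on $[M,\infty)$, with $\Lambda'>0$ in between. The function $v=\Lambda\circ w$, extended by $1$ outside $\cS$, is $C^1$ and satisfies \eqref{eq:barrier}. It equals $-1$ on $\cK_0$ and $1$ outside $\cW$. By (A), $\pr(\tau<\infty)\to0$ as $j\to\infty$, uniformly over starting points in $\cK_0\times Z$. Moreover, Markov's inequality, $|S|^p\le CV$ and \eqref{eq:mom} give
\[
\pr\bigl(|s_k-s_{k-1}|>\varepsilon_k\text{ for some }j<k\le\tau\bigr)\le C\sum_{k>j}(\gamma_k/\varepsilon_k)^p\to0.
\]
Now $j_q\ge q$, and $\cW\subset\cK_q$ for large $q$. So for all large $q$, run $q$ is truncated with probability at most $1/2$ given the past. This proves (ii).

Next let $K\subset\cO$ be any compact set and $s_*\in K\setminus\cL$. Take a smooth function $\zeta$ with compact support in $\cS\setminus\cL$ and $\zeta(s_*)=1$. For small $t$ we have $\ps{\nabla(w+t\zeta)}{h}<0$ outside $\cL$. Since $w(\cL)$ is null, we can choose such a $t$ with $w(s_*)+t\notin w(\cL)$. Let $v$ be a compactly supported $C^1$ function equal to $w+t\zeta-w(s_*)-t$ near $K$. It has no zero in $K\cap\cL$, so it satisfies \eqref{eq:barrier}, and $v(s_*)=0$. By (B), a neighborhood of $s_*$ almost surely contains no accumulation point of $(s_k)$ on $\{\tau=\infty\}$. Countably many such neighborhoods cover $K\setminus\cL$. Thus, almost surely on $\{\tau=\infty\}$, all accumulation points belong to $\cL$.

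Finally, the last run of the truncated algorithm stays in a compact set $\cK_q$. Suppose that its accumulation points lie in $\cO$, which is automatic if $\cK_q\subset\cO$. From some iteration on, it then follows the untruncated recursion inside one member of a fixed sequence of compact sets whose interiors increase to $\cO$. Apply the preceding paragraph to each of these sets and each iteration, conditionally on the past, with $Z$ replaced by the current latent value. Almost surely, all accumulation points lie in $\cL$. As $\hth$ is continuous and $\nabla\ell$ vanishes on $\hth(\cL)$, \eqref{eq:conv} follows.
\end{proof}

The proof uses neither (H4) nor the second limit in (H3). The inclusion $K\subset\cO$ serves only to obtain \eqref{eq:dom} and the lower bound on $R$. If $S$ is bounded, the densities $f_s$ are comparable on every compact $K\subset\cS$, and both estimates hold up to constants. Then \eqref{eq:conv} holds for arbitrary truncation sets.

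This explains why the set $\cO$ does not appear in \citet{KMR}. Their proof uses that $\pi(\cdot;\theta)/\pi(\cdot;\theta_0)$ is bounded above and away from zero. That property does not follow from the assumptions, as Gaussian posteriors with different means show. Since $\phi(\Theta)$ has interior points by the first step, it holds only when $S$ is bounded.

\section{A counterexample for arbitrary truncation sets}\label{sec:ex}

The following example shows that the exception in Theorem~\ref{thm}(iii) cannot be deleted. The latent variable escapes through a row of traps, while the parameter closes each gate behind it. The mechanism is that of a ratchet, in the spirit of the transient adaptive Gibbs sampler of \citet{LRR}.

\begin{proposition}
There are a model satisfying {\rm(M1)--(M5)}, {\rm(SAEM2)} and {\rm(H1)--(H4)}, step sizes satisfying {\rm(SAEM1)}, and a truncation scheme satisfying \eqref{eq:trunc} with $\bigcup_q\cK_q=\cS$, for which \eqref{eq:conv} fails with positive probability.
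\end{proposition}

The rest of this section is the proof.

\subsection{Model}

Take $n=2$ and $\Theta=\cS=\R^2$. Let $H$ be smooth and even, with $H''>0$ on $(-1,1)$ and $H(t)=t$ for $t\ge1$. Let $Q$ be smooth and Lipschitz, zero on $(-\infty,0]$, with $Q''>0$ on $(0,\infty)$. Put
\[
G(s)=H(|s|)+Q(1+s^{(1)}-s^{(2)})+Q(1-s^{(1)}-s^{(2)}).
\]
This function is smooth and convex, has bounded gradient, and equals $|s|$ on the cone $\{s^{(2)}\ge1+|s^{(1)}|\}$. The kernel of $\nabla^2G(s)$ is contained in $\R s$, and it is trivial if $|s^{(2)}|<|s^{(1)}|$. Set $\phi=\nabla G$ and $\psi(\theta)=\ps{\theta}{\nabla G(\theta)}-G(\theta)$. By convexity we may take $\hth(s)=s$.

For $x\ge10$ let
\[
\nu(x)=(\sin x^{-1/4},\cos x^{-1/4}),\qquad D(x,\theta)=1-\ps{\nu(x)}{\phi(\theta)}.
\]
Since $G(t\nu(x))=t$ for large $t$, convexity gives $D\ge0$. For $\theta$ in the cone, $D$ is one minus the cosine of the angle between $\theta$ and $\nu(x)$. As a function of $x^{-1/4}$, $D$ satisfies $D''+D=1$, so it vanishes to order at most two at the origin. For each fixed $\theta$, therefore, $D(x,\theta)\ge c_\theta x^{-1/2}$ for large $x$, with $c_\theta>0$.

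We specify $S$ and $c$ through the energy $E=-\log c(z)-\ps{S(z)}{\phi(\theta)}$, an affine function of $\phi(\theta)$. It is even in each coordinate of $z=(x,y)$. Let $U(x)=x\log x$. For $x\ge10$ and integers $j$, put
\begin{align*}
E_0&=U(x)+x^{1/4}-xD(x,\theta),\\
E_1&=\begin{cases}U(2j)+10D(2j,\theta),&|x-2j|<1/2,\\ U(2j)+40\log j+j^3D(2j,\theta),&|x-2j-1|<1/2.\end{cases}
\end{align*}
Make $E_1$ continuous by linear interpolation within distance $e^{-t}$ of each jump point $t$. For $x\ge10$ and $y\ge0$, set
\[
E=(1-\varrho)E_0+\varrho E_1-(1-y)_+\log x+e^x(y-3/2)_+^2,\qquad \varrho=\min\{1,e^x(y-1)_+\}.
\]
For $0\le x\le9$ set $E=y^2-\ps{o}{\phi(\theta)}$ with $o=(1,0)$, and interpolate linearly for $9\le x\le10$. Finally multiply $c$ by $1+N(1-|z|)_+$, with $N$ large. The densities $q_i$ are uniform on $[-1,1]$.

\subsection{Verification of the assumptions}

The functions $S$ and $\log c$ are continuous, and $|S|\le C(1+|x|^3)$. Uniformly in $\theta$,
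\[
E\ge|x|\log|x|-C|x|+(|y|-3/2)_+^2-C.
\]
This gives (M1)--(M5), (SAEM2) and (H4). Condition (H2) is clear.

For (H3) take $[\delta,\Delta]=[3/4,1]$. By symmetry and extraction, three cases remain. If $x$ is bounded and $y\to\infty$, take $i=2$ and use the quadratic term. If $x\to\infty$ and $0\le y\le1$, take $i=1$, since $\partial_xE=\log x+O(1)$. If $x\to\infty$ and $y\ge1$, take $i=2$. Indeed, for fixed $\theta$ and large $x$ we have $E_1\ge E_0$, so $(1-\varrho)E_0+\varrho E_1$ is nondecreasing in $y$. The other two terms together increase by at least $(\log x)/8$ over any interval of length at least $3/4$ in $\{y\ge0\}$.

For (H1), let $N\to\infty$. Then $\bar s\to o$ uniformly. Up to an additive constant, $w$ converges uniformly to $w_\infty(s)=G(o)-L(o;s)$. This function vanishes at $o$ and has gradient $\nabla^2G(s)(s-o)$. It is nondecreasing along rays from $o$, strictly so near $o$, and hence is bounded below by a positive constant on $\{|s-o|\ge1\}$.

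Also $\nabla w(s)=\nabla^2G(s)(s-\bar s(s))$, so $s\in\cL$ means that $s-\bar s(s)$ lies in the kernel of $\nabla^2G(s)$. If this vector were nonzero, $s$ would be a nonzero vector parallel to $\bar s(s)$. For large $N$ this gives $|s^{(2)}|<|s^{(1)}|$, and the kernel would be trivial. Thus $s=\bar s(s)$ on $\cL$, and $\cL$ shrinks to $o$. We fix $N$ so large that (H1) holds, with $w(o)<M_0$ and $\cW\subset\{|s-o|<1\}$. All critical points of $\ell$ lie in this disc.

\subsection{Behavior of the algorithm}

Take $\alpha=1/2$, $\gamma_k=k^{-3/4}$, $\varepsilon_k=20k^{-1/2}$ and $j_q=q$. Let $\cK_0=\{o\}$, let $\cK_q=\{|s|\le20q\}$ for $q\ge1$, and let $Z=\{(2J+1/4,5/4)\}$ for a large integer $J$. Below, $C$ and $c_1>0$ denote constants independent of $J$ and $j$.

Within the strip $1<y<3/2$, call $\{|x-2j|<1/2\}$ \emph{trap} $j$ and $\{|x-2j-1|<1/2\}$ \emph{gate} $j$. Away from the interpolation zones, $S$ equals $\sigma_j=10\nu(2j)$ in the trap and $j^3\nu(2j)$ in the gate. \emph{Stage} $j$ lasts from the first Metropolis move into trap $j$ until the first move into trap $j+1$. Its first $j^{36}$ iterations are \emph{early}, and the others \emph{late}. The stage is \emph{good} if the following hold.
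\begin{enumerate}
\item[(a)] Every proposed coordinate is at distance more than $e^{-j/2}$ from $\frac12\mathbb Z$.
\item[(b)] The chain stays in trap $j$ during the early iterations, and afterwards in trap $j$ or gate $j$ until the stage ends.
\item[(c)] The stage has at most $j^{42}$ iterations, and at most $j$ of them end in gate $j$.
\end{enumerate}
Suppose that the preceding stages were good, and follow stage $j$ as long as (a)--(c) are not violated. By (a), no proposal falls in an interpolation zone.

During the early iterations $k\le j^{43}$. The point $s_k$ moves straight towards $\sigma_j$, and its distance to $\sigma_j$ is multiplied by at most $\exp(-j^{36}j^{-129/4})\le e^{-j}$. During the late iterations $\gamma_k\le j^{-27}$, so even $2j$ iterations ending in the gate displace $s_k$ by only $O(j^{-23})$. By induction on $j$,
\[
|s_k-\sigma_j|\le Cj^{-5/4}\ \text{ throughout},\qquad |s_k-\sigma_j|\le j^{-2}\ \text{ in the late iterations},
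\]
and no truncation occurs. These bounds have three consequences.

First, $D(x,s_k)=O(j^{-5/2})$ for $|x-2j|\le2$. So leaving the strip raises the energy by at least $c_1j^{1/4}$.

Second, $U(2j)-U(2j-2)=2\log j+O(1)$. So entering either adjacent gate from trap $j$ raises the energy by at least $38\log j-C$. This happens during the early iterations with probability at most $Cj^{-2}$.

Third, in the late iterations $D(2j-2,s_k)\ge c_1j^{-5/2}$ and $D(2j,s_k)=O(j^{-4})$. Entering gate $j-1$ then costs at least $c_1j^{1/2}$, whereas entering gate $j$ costs $40\log j+O(1)$. A move from gate $j$ to trap $j+1$ lowers the energy, and a move within a trap or a gate leaves it unchanged.

An iteration consists of the single move $\Pi_1$ with probability $1/4$. Hence, from gate $j$, the stage ends within two iterations with probability at least $c_1$. From trap $j$, it ends within four late iterations with probability at least $c_1j^{-40}$. So (c) is the first condition violated with probability at most $Ce^{-c_1j}$. Summing over the $O(j^{42})$ moves, the stage fails to be good with conditional probability at most
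\[
Cj^{-2}+Ce^{-c_1j}+Cj^{42}\bigl(e^{-j/2}+e^{-c_1j^{1/4}}\bigr)\le C'j^{-2}.
\]

To start the induction, condition on the event, of positive probability, that no index is selected during the first $J^{36}$ iterations. The first iteration is then truncated, and the second run brings $s_k$ within $e^{-J}$ of $\sigma_J$. These iterations serve as the early part of stage $J$, and the estimates for the late part apply unchanged.

For large $J$ we have $\sum_{j\ge J}C'j^{-2}<1$. With positive probability, therefore, all stages are good. On this event $\theta_k=s_k\to(0,10)$, which is at positive distance from the critical points of $\ell$. \qed

\section{Conclusion}

The convergence of mini-batch MCMC-SAEM rests on three facts: the drift inequality \eqref{eq:drift}, the monotonicity \eqref{eq:mono} of the maximization step, and the uniqueness of the invariant distribution. Together they give \eqref{eq:super}, which controls both the number of truncations and the accumulation points.

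Mini-batch sampling enters only through the positive probability that each coordinate is moved first. For $\alpha<1$, the proof therefore also covers Algorithm~1 of \citet{KMR}, in which every selected coordinate is updated exactly once. The argument gives no rate of convergence, and it does not address their conjecture on the limit variance.

\end{document}
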